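# Column criteria for the convergence of modulus-based synchronous multisplitting methods for horizontal linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Summary**

We study the modulus-based synchronous multisplitting method for horizontal linear complementarity problems whose two matrices have positive diagonals. We prove that it is a contraction in a weighted 1-norm whenever two explicit Z-matrices are strictly column diagonally dominant under a common scaling. No sign agreement or entrywise domination between the matrices of the problem is required. The underlying spectral criterion contains Mezzadri's convergence theorems, and it covers problems on which the usual componentwise estimate fails for every parameter matrix and every multisplitting. We then consider convergence on the whole family obtained by multiplying corresponding off-diagonal entries of the two matrices by common factors in $[-1,1]$. In this sense, we give necessary and sufficient conditions for the convergence of all H-compatible multisplittings and, in a stated parameter range, of all accelerated overrelaxation multisplittings that use the same patterns in both matrices. Finally, when the parameter matrix equalizes the two diagonals, we give an explicit convergence domain and rate, which are sharp in the worst case for relaxation parameters $1\le\alpha<2$, $0\le\beta\le2$.

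**KEYWORDS**
column representative matrices, H-matrices, horizontal linear complementarity problems, matrix multisplitting, modulus-based methods

## 1 | INTRODUCTION

Given $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem HLCP$(A,B,q)$ asks for $z,w\in\mathbb R^n$ with

$$Az-Bw=q,\qquad z\ge0,\quad w\ge0,\qquad z^Tw=0. \tag{1}$$

The case $B=I$ is the standard linear complementarity problem (LCP). Throughout this article, $A$ and $B$ have positive diagonal entries.

Modulus-based matrix splitting methods were introduced for LCPs by Bai,[1] and their synchronous multisplitting form is due to Bai and Zhang.[2] Its range of relaxation parameters was widened in Reference 3. Mezzadri and Galligani[4] carried the splitting methods over to HLCPs. Zheng and Vong[5] then weakened the requirements on the splittings and enlarged the convergence domain. The modulus-based multisplitting (MM) method for HLCPs was formulated by Mezzadri,[6] and a two-step variant was later studied in Reference 7.

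The main theorem of Reference 6 involves a positive diagonal parameter matrix $\Omega$. It requires $B\Omega$ to dominate $A$ on the diagonal, and $A$ to dominate $B\Omega$, with matching signs, off the diagonal. These conditions serve to control a single nonnegative matrix that bounds the error componentwise. To our knowledge, the other componentwise analyses of this iteration rest on the same matrix or on upper bounds for it.

A different line of work considers the column representatives of $(A,B)$, which govern the unique solvability of (1).[8] Mezzadri and Galligani used column diagonal dominance to analyze projected splitting methods,[9] studied modulus-based methods for lubrication problems,[10] and extended diagonal dominance to sets of representative matrices.[11] Li and Wu[12] used columnwise combinations of the system matrices to obtain iterative methods and error bounds for extended HLCPs.

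Column dominance does not transfer directly to a multisplitting, however. It gives each local splitting its own weighted 1-norm, whereas the local iterates are assembled row by row. Our aim is to overcome this difficulty and to determine how far the resulting conditions can be weakened.

Section 2 recalls the method and collects the tools. In Section 3, we prove a column criterion for general multisplittings (Theorem 2). We deduce an exact form of the main theorem of Reference 6 (Theorem 3) and compare the reach of the new and the usual estimates (Theorem 4). We then treat accelerated overrelaxation (Theorems 5 and 6), with converse statements in restricted parameter ranges. Except in Theorem 2(iii), necessity refers to convergence on a family of problems, not on a single pair $(A,B)$. Section 4 contains examples, and Section 5 concludes the article.

## 2 | THE MM ITERATION AND ITS COLUMN STRUCTURE

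### 2.1 | Notation and preliminaries

Inequalities, absolute values, maxima, and minima of matrices are taken entrywise, and $\circ$ is the entrywise product. We write $x_\pm=(|x|\pm x)/2$ and, for a vector $p>0$, $\|x\|_p=p^T|x|$.

For a square matrix $X$, let $D_X$ be its diagonal part and set

$$C_X=D_X-X,\qquad \langle X\rangle=|D_X|-|C_X|,\qquad [X]=D_X-|C_X| .$$

A Z-matrix has nonpositive off-diagonal entries, and an M-matrix is a nonsingular Z-matrix with nonnegative inverse. The matrix $X$ is an H-matrix if $\langle X\rangle$ is an M-matrix, and an $H_+$-matrix if $[X]$ is one. A splitting $X=M-N$ is H-compatible if $\langle X\rangle=\langle M\rangle-|N|$.

We use the following standard facts.[13,14]

- A Z-matrix $X$ is an M-matrix if and only if $Xv>0$ for some $v>0$, and if and only if $u^TX>0$ for some $u>0$. Hence a Z-matrix that is entrywise at least an M-matrix is an M-matrix.
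- If $\Delta$ is positive diagonal and $W\ge0$, then $\Delta-W$ is an M-matrix if and only if $\rho(\Delta^{-1}W)<1$.
- An H-matrix $X$ is nonsingular, and $|X^{-1}|\le\langle X\rangle^{-1}$.
- If $X\ge0$, then $\rho(X)$ has nonnegative left and right eigenvectors, which are positive if $X>0$. Moreover, $|Y|\le X$ implies $\rho(Y)\le\rho(X)$. If $Xv\le rv$ for some $v>0$, then $\rho(X)\le r$, with strict inequality if $Xv<rv$.

For $S\subseteq\{1,\dots,n\}$, the *column representative* $(X,Y)_S$ takes its $j$th column from $X$ if $j\in S$ and from $Y$ otherwise. For $X,Y\ge0$, set

$$\hat\rho(X,Y)=\max_S\rho\big((X,Y)_S\big).$$

Two Z-matrices form an *M-pair* if all their column representatives are M-matrices. The next lemma is known from the theory of positive switched systems.[15,16] We include its short proof.

**Lemma 1.**

*(i) If $X,Y\ge0$ and $r>\hat\rho(X,Y)$, there is $p>0$ with $p^TX\le rp^T$ and $p^TY\le rp^T$.*

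*(ii) Two Z-matrices $X,Y$ form an M-pair if and only if $u^TX>0$ and $u^TY>0$ for some $u>0$.*

*Proof.* For (i), add a small positive number to all entries. By continuity, we may thus assume $X,Y>0$. Let $K$ be a representative of largest spectral radius $\sigma<r$, and let $p>0$ satisfy $p^TK=\sigma p^T$.

Suppose that the $j$th entry of $p^TX$ or of $p^TY$ exceeds $\sigma p_j$. Putting that column in place of the $j$th column of $K$ gives a representative $K'>0$ with $p^TK'\ge\sigma p^T$ and $p^TK'\ne\sigma p^T$. Multiplication by the positive right Perron vector of $K'$ yields $\rho(K')>\sigma$, a contradiction.

For (ii), such a vector $u$ satisfies $u^T(X,Y)_S>0$ for every $S$. Conversely, choose $s>0$ with $sI-X\ge0$ and $sI-Y\ge0$. For an M-pair we have $\hat\rho(sI-X,sI-Y)<s$, and (i) applies. ■

We associate with $(A,B)$ the quantities

$$J_A=C_AD_A^{-1},\qquad J_B=C_BD_B^{-1},\qquad \theta(A,B)=\hat\rho(|J_A|,|J_B|),\qquad \Omega_*=D_AD_B^{-1}.$$

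Thus $\theta(A,B)<1$ if and only if every column representative of $(A,B)$ is an $H_+$-matrix.

H-matrix criteria for linear systems are classically shown to be exact by letting the matrix vary over an equimodular family.[17] In the same spirit, we define

$$\mathcal C(A,B)=\{(\Sigma\circ A,\Sigma\circ B):\ \sigma_{ii}=1,\ \ \sigma_{ij}\in[-1,1]\text{ for }i\ne j\}.$$

**Lemma 2.** *Let $X$ have positive diagonal and not be an H-matrix. Then $t=1/\rho(D_X^{-1}|C_X|)$ lies in $(0,1]$, and $\Sigma\circ X$ is singular for some $\Sigma$ with unit diagonal and off-diagonal entries $\pm t$.*

*Proof.* We have $\rho(D_X^{-1}|C_X|)\ge1$. Choose the signs so that $\Sigma\circ X=D_X-t|C_X|$. This matrix annihilates a Perron vector of $D_X^{-1}|C_X|$. ■

### 2.2 | Reformulating the MM method

Let $\Omega$ be a positive diagonal matrix and let $\gamma>0$. A multisplitting of $(A,B)$ consists of splittings $A=M_{A_k}-N_{A_k}$ and $B=M_{B_k}-N_{B_k}$, together with nonnegative diagonal matrices $E_k$, $k=1,\dots,\ell$, whose sum is $I$. We abbreviate

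$$G=B\Omega,\qquad M_k=M_{A_k}+M_{B_k}\Omega,\qquad N_k=M_k-A-G .$$

**Method 1** (MM iteration[6]). Let the matrices $M_k$ be nonsingular and let $x^{(0)}\in\mathbb R^n$. For $m=0,1,\dots$, compute

$$M_kx^{(m,k)}=N_kx^{(m)}+(G-A)|x^{(m)}|+\gamma q\quad(k=1,\dots,\ell),\qquad x^{(m+1)}=\sum_{k=1}^\ell E_kx^{(m,k)} .$$

The approximate solutions are $z^{(m)}=\frac2\gamma x^{(m)}_+$ and $w^{(m)}=\frac2\gamma\Omega x^{(m)}_-$.

We call the method *convergent* for $(A,B)$ if, for every $q$, problem (1) has exactly one solution and $(z^{(m)},w^{(m)})$ tends to it from every $x^{(0)}$. The result that we improve is the following.

**Theorem 1** (theorem 2 of Reference 6). *Let $A$, $B$, and all $M_k$ be $H_+$-matrices, and let all splittings be H-compatible. Assume*

$$\Omega\ge\Omega_*,\qquad |b_{ij}|\omega_{jj}\le|a_{ij}|\ \ (i\neq j),\qquad \operatorname{sign}(a_{ij})=\operatorname{sign}(b_{ij})\ \text{ if } b_{ij}\ne0. \tag{2}$$

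*If (1) has a unique solution, then Method 1 converges to it from every $x^{(0)}$.*

Its proof shows that $\rho(T)<1$ for the usual componentwise bound

$$T=\sum_{k=1}^\ell E_k\langle M_k\rangle^{-1}\big(|N_k|+|G-A|\big). \tag{3}$$

We instead keep the contributions of $x_+$ and $x_-$ apart. Set

$$f(x)=2Ax_+-2Gx_--\gamma q,\qquad P=\sum_{k=1}^\ell E_kM_k^{-1},\qquad R_A=I-2PA,\qquad R_B=I-2PG .$$

The map $x\mapsto(z,w)=\frac2\gamma(x_+,\Omega x_-)$ is a homeomorphism from $\mathbb R^n$ onto the set of nonnegative complementary pairs, and $f(x)=\gamma(Az-Bw-q)$. The solutions of (1) therefore correspond to the zeros of $f$.

The local equations read $M_kx^{(m,k)}=M_kx^{(m)}-f(x^{(m)})$. Hence $x^{(m+1)}=\Phi(x^{(m)})$, where

$$\Phi(x)=x-Pf(x)=R_Ax_+-R_Bx_-+\gamma Pq. \tag{4}$$

**Lemma 3.** *Let $\lambda$ be a real eigenvalue of $(R_A,R_B)_S$, with real eigenvector $v$. There are a vector $q$, a zero $x^*$ of $f$, and $\delta>0$ such that*

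$$\Phi(x^*+sv)=x^*+\lambda sv\qquad\text{for }|s|\le\delta .$$

*If $|\lambda|\le1$, then $x^{(m)}=x^*+\lambda^m\delta v$ is a sequence of iterates. For $\ell=1$, the number $\lambda$ is an eigenvalue of $(R_A,R_B)_S$ if and only if $(1-\lambda)M_1-2(A,G)_S$ is singular.*

*Proof.* Take $x_j^*=1$ for $j\in S$ and $x_j^*=-1$ otherwise, and let $q=\frac2\gamma(A,G)_Sx^*$. Near $x^*$ we have $f(x)=2(A,G)_S(x-x^*)$. All claims follow from (4) and $(R_A,R_B)_S=I-2P(A,G)_S$. ■

In particular, if $\ell=1$ and $M_1-(A,G)_S$ is singular, the method has a cycle of period two for some $q$.

### 2.3 | A special case: The MMAOR iteration

Let $\Pi_k,\Pi_k'$ be strictly lower triangular matrices with entries in $\{0,1\}$, which we call *patterns*. For $\alpha>0$ and $\beta\ge0$, the multisplitting accelerated overrelaxation (MMAOR) iteration uses

$$M_{A_k}=\tfrac1\alpha(D_A-\beta\,\Pi_k\circ C_A),\qquad M_{B_k}=\tfrac1\alpha(D_B-\beta\,\Pi'_k\circ C_B).$$

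The choices $(\alpha,\beta)=(1,0)$, $(\alpha,\beta)=(1,1)$, and $\alpha=\beta$ give the Jacobi (MMJ), Gauss-Seidel (MMGS), and SOR (MMSOR) iterations. The patterns are *common* if $\Pi_k=\Pi_k'$ for all $k$, as in the implementation of Reference 6.

Each $M_k$ is triangular with positive diagonal, so it is an $H_+$-matrix. For fixed $\beta$, the matrix $P$ is proportional to $\alpha$. The iteration maps thus inherit the extrapolation property of the linear AOR method:[18]

$$\Phi_\alpha(x)=\Big(1-\frac{\alpha}{\alpha_0}\Big)x+\frac{\alpha}{\alpha_0}\Phi_{\alpha_0}(x). \tag{5}$$

If $\Phi_{\alpha_0}$ is a contraction and $0<\alpha\le\alpha_0$, then $\Phi_\alpha$ is a contraction in the same norm, with the same fixed point.

## 3 | CONVERGENCE ANALYSIS

### 3.1 | General multisplittings

When the $M_k$ are H-matrices, we replace (3) by the two matrices

$$T_A=\sum_{k=1}^\ell E_k\langle M_k\rangle^{-1}|M_k-2A|,\qquad T_B=\sum_{k=1}^\ell E_k\langle M_k\rangle^{-1}|M_k-2G| .$$

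The next lemma deals with the weighting matrices. It works with right vectors, one for each representative. Lemma 1 will then provide a single left vector for the assembled iteration.

**Lemma 4.** *Let all $M_k$ be $H_+$-matrices and let $r>0$. If an M-pair $(Y_A,Y_B)$ satisfies*

$$r[M_k]-|M_k-2A|\ge Y_A,\qquad r[M_k]-|M_k-2G|\ge Y_B\qquad(k=1,\dots,\ell),$$

*then $\hat\rho(T_A,T_B)<r$.*

*Proof.* Fix $S$ and choose $v>0$ with $(Y_A,Y_B)_Sv>0$. Selecting columns in the hypothesis gives

$$|M_k-2(A,G)_S|\,v<r\langle M_k\rangle v\qquad\text{for every }k.$$

The matrix $\langle M_k\rangle^{-1}$ is nonnegative and has no zero row, so multiplication by it preserves the strict inequality. Averaging with the matrices $E_k$, we obtain

$$(T_A,T_B)_S\,v=\sum_{k=1}^\ell E_k\langle M_k\rangle^{-1}|M_k-2(A,G)_S|\,v<rv .$$

Hence $\rho((T_A,T_B)_S)<r$. ■

**Theorem 2.** *Let $\Omega$ be any positive diagonal matrix and consider any multisplitting of $(A,B)$.*

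*(i) If all $M_k$ are H-matrices and $\hat\rho(T_A,T_B)<1$, then Method 1 is convergent. For each $r$ with $\hat\rho(T_A,T_B)<r<1$, there is $p>0$, independent of $q$, such that*

$$\|\Phi(x)-\Phi(y)\|_p\le r\|x-y\|_p\qquad\text{for all }x,y\in\mathbb R^n .$$

*(ii) Define the Z-matrices*

$$Z_A=\min\big([A],[M_1-A],\dots,[M_\ell-A]\big),\qquad Z_B=\min\big([G],[M_1-G],\dots,[M_\ell-G]\big).$$

*The hypotheses of (i) hold, whatever the weighting matrices, if*

$$u^TZ_A>0\quad\text{and}\quad u^TZ_B>0\qquad\text{for some }u>0. \tag{6}$$

*(iii) If every $M_k$ is an M-matrix with $M_k\ge2A$ and $M_k\ge2G$, then $\hat\rho(T_A,T_B)<1$ is also necessary for Method 1 to be convergent for $(A,B)$.*

*Proof.* We start with (i). Since $R_A=\sum_kE_kM_k^{-1}(M_k-2A)$, we have $|R_A|\le T_A$. Likewise, $|R_B|\le T_B$. Lemma 1 gives $p>0$ with $p^TT_A\le rp^T$ and $p^TT_B\le rp^T$. Checking signs componentwise shows that

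$$|x_+-y_+|+|x_--y_-|=|x-y| .$$

Therefore, by (4),

$$\|\Phi(x)-\Phi(y)\|_p\le p^TT_A|x_+-y_+|+p^TT_B|x_--y_-|\le r\|x-y\|_p .$$

So $\Phi$ has exactly one fixed point, which attracts every sequence of iterates. Moreover, $\rho(R_A)\le\rho(T_A)<1$, so $2PA=I-R_A$ is nonsingular. Hence $P$ is nonsingular, and the fixed points of $\Phi$ are exactly the zeros of $f$.

For (ii), we use the identity

$$[M_k]-|M_k-2A|=2\min\big([A],[M_k-A]\big). \tag{7}$$

On the diagonal, it reads $m-|m-2a|=2\min(a,m-a)$. Off the diagonal, it reads $|m|+|m-2a|=2\max(|a|,|m-a|)$. The same identity holds with $G$ in place of $A$.

By (6), the matrices $2Z_A$ and $2Z_B$ form an M-pair. By (7), $[M_k]\ge2Z_A$, so $M_k$ is an $H_+$-matrix. Lemma 4 now applies with $r=1$.

Under the assumptions of (iii), we have $R_A=T_A\ge0$ and $R_B=T_B\ge0$. Then $\Phi$ is order preserving by (4). Suppose that some $(T_A,T_B)_S$ has spectral radius $\lambda\ge1$, with eigenvector $v\ge0$. By Lemma 3, the vector $x^{(0)}=x^*+\delta v$ satisfies $\Phi(x^{(0)})\ge x^{(0)}$ for a suitable $q$. By induction, $x^{(m)}\ge x^*+\delta v$ for all $m$, so the iterates do not tend to $x^*$. ■

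**Remark 1.** Condition (6) is a linear feasibility problem in $n$ unknowns. Checking it requires neither the inverses of the $M_k$ nor an enumeration of the $2^n$ representatives. Unique solvability of (1) is a conclusion of Theorem 2.

We now identify the exact condition behind Theorem 1.

**Theorem 3.** *Let $\Omega$ be any positive diagonal matrix, and set*

$$\Delta=\min(D_A,D_G),\qquad W=\max\big(|C_A|,|C_G|,|C_A-C_G|\big).$$

*The following statements are equivalent.*

*(a) $\Delta-W$ is an M-matrix.*

*(b) For every pair in $\mathcal C(A,B)$ and every multisplitting of it by H-compatible splittings, all $M_k$ are $H_+$-matrices and Method 1 is convergent.*

*(c) For every pair in $\mathcal C(A,B)$, Method 1 is convergent whenever $\ell=1$, both splittings are H-compatible, and $M_1$ is an $H_+$-matrix.*

*Proof.* Assume (a). Since $a_{ii}>0$, the splitting $A=M_{A_k}-N_{A_k}$ is H-compatible exactly when

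$$(M_{A_k})_{ii}\ge a_{ii},\qquad (M_{A_k})_{ij}=\mu_{ij}a_{ij}\ \text{ with }\mu_{ij}\in[0,1]\quad(i\ne j).$$

The same holds for $B$, with factors $\nu_{ij}\in[0,1]$. Thus $(M_k-A)_{ii}\ge g_{ii}$ and $(M_k-G)_{ii}\ge a_{ii}$, while for $i\ne j$

$$(M_k-A)_{ij}=(\mu_{ij}-1)a_{ij}+\nu_{ij}g_{ij},\qquad (M_k-G)_{ij}=\mu_{ij}a_{ij}+(\nu_{ij}-1)g_{ij}.$$

The moduli of these expressions are convex in $(\mu_{ij},\nu_{ij})$, and they are at most $W_{ij}$ at the corners of $[0,1]^2$. Hence $Z_A,Z_B\ge\Delta-W$, and (6) holds. Passing to another pair in $\mathcal C(A,B)$ leaves $\Delta$ unchanged and does not increase $W$. This proves (b), which clearly implies (c).

Now suppose that (a) fails. Let $S=\{j:a_{jj}\ge g_{jj}\}$, $H=(A,G)_S$, and $H'=(G,A)_S$, so that $D_{H'}=\Delta$. We construct a matrix $M$ with diagonal $D_A+D_G$. For $i\ne j$, let $m_{ij}$ be the first of the numbers

$$0,\qquad h'_{ij},\qquad h_{ij}+h'_{ij}$$

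for which $|m_{ij}-h_{ij}|=W_{ij}$. One of them qualifies, by the definition of $W$.

Then $[M-H]=\Delta-W$. Also, $M=M_A+M_B\Omega$, where $M_A$ and $M_B$ arise from $A$ and $B$ by deleting some off-diagonal entries.

The third number is chosen only if $|h_{ij}|<W_{ij}$. Consequently, $|m_{ij}|<2W_{ij}$ whenever $W_{ij}>0$, and $m_{ij}=0$ otherwise. So $|C_M|\le2\kappa W$ for some $\kappa\in[0,1)$.

Apply Lemma 2 to $M-H$, obtaining $t=1/\rho(\Delta^{-1}W)$ and $\Sigma$. The matrices $\Sigma\circ M_A$ and $\Sigma\circ M_B$ define H-compatible splittings of $\Sigma\circ A$ and $\Sigma\circ B$. Furthermore,

$$[\Sigma\circ M]\ge2(\Delta-\kappa tW),\qquad \rho(\kappa t\Delta^{-1}W)=\kappa<1,$$

so $\Sigma\circ M$ is an $H_+$-matrix. Since $\Sigma\circ M-\Sigma\circ H$ is singular, Lemma 3 gives a cycle of period two. Thus (c) fails. ■

**Remark 2.** Under (2), we have $\Delta-W=\langle A\rangle$, so Theorem 1 is a special case of Theorem 3. The hypotheses of Theorem 1 on $A$, $B$, and $\Omega$ pass to every pair in $\mathcal C(A,B)$. Among all hypotheses with this property, (a) is the weakest one that makes the method convergent for all the multisplittings allowed in Theorem 1.

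For a specific multisplitting, condition (6) can hold well beyond (a). The next result compares its reach with that of the usual bound (3).

**Theorem 4.** *Let $J=\max(|J_A|,|J_B|)$.*

*(i) If all $M_k$ are H-matrices, then $\hat\rho(T_A,T_B)\le\rho(T)$. The inequality $\rho(T)<1$ holds for some $\Omega$ and some such multisplitting if and only if $\rho(J)<1$.*

*(ii) Condition (6) holds for some $\Omega$ and some multisplitting if and only if $\theta(A,B)<1$. If $\theta(A,B)\ge1$, then some pair in $\mathcal C(A,B)$ gives an HLCP with infinitely many solutions for some $q$.*

*Proof.* Since $M_k-2A=N_k+(G-A)$ and $M_k-2G=N_k-(G-A)$, we have

$$|N_k|+|G-A|=\max\big(|M_k-2A|,|M_k-2G|\big). \tag{8}$$

Thus $T_A,T_B\le T$, which gives the first claim. For MMJ with $\Omega=\Omega_*$, equation (8) gives $T=D_A^{-1}JD_A$. Hence $\rho(J)<1$ is sufficient.

Conversely, let $\rho(J)\ge1$, with eigenvector $y\ge0$. Take any $\Omega$ and any multisplitting with H-matrices $M_k$, and let $\Delta=\min(D_A,D_G)$. By (8), the triangle inequality, and the relations $C_A=J_AD_A$ and $C_G=J_BD_G$,

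$$\langle M_k\rangle-|N_k|-|G-A|\le2\min([A],[G])\le2(I-J)\Delta .$$

For $v=\Delta^{-1}y$, this yields $(|N_k|+|G-A|)v\ge\langle M_k\rangle v$ for every $k$. Therefore $Tv\ge v$, so $T^mv$ does not tend to zero and $\rho(T)\ge1$.

As for (ii), the matrices $[A]$ and $[G]$ form an M-pair exactly when $\theta(A,B)<1$. We always have $Z_A\le[A]$ and $Z_B\le[G]$, with equality for MMJ with $\Omega=\Omega_*$. Lemma 1 gives the equivalence.

If $\theta(A,B)\ge1$, Lemma 2 provides a pair in $\mathcal C(A,B)$ with a singular representative. Let $v\neq0$ be a null vector of this representative. For that pair, choose $x^*$ and $q$ as in the proof of Lemma 3, with $\Omega=I$. Then $f(x^*+sv)=0$ for all small $s$. ■

**Remark 3.** The proofs of both convergence theorems of Reference 6 establish $\rho(T)<1$. Both theorems are therefore contained in Theorem 2(i), as is any other result obtained in this way. Pairs with $\theta(A,B)<1\le\rho(J)$ are out of reach of all such results. Section 4 gives examples.

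### 3.2 | Accelerated overrelaxation

Let $D=D_A+D_G$, and let $L$ be the strictly lower triangular part of $C_A+C_G$. For fixed $\beta\ge0$, set

$$\begin{aligned}Y_A(\alpha)&=\min(\alpha D_A,\,D-\alpha D_A)-\max\big(\alpha|C_A|,\,|\alpha C_A-\beta L|\big),\\ Y_B(\alpha)&=\min(\alpha D_G,\,D-\alpha D_G)-\max\big(\alpha|C_G|,\,|\alpha C_G-\beta L|\big).\end{aligned}$$

**Theorem 5.** *Let $\Omega$ be any positive diagonal matrix, and consider MMAOR with common patterns.*

*(i) If $(Y_A(\alpha_0),Y_B(\alpha_0))$ is an M-pair and $0<\alpha\le\alpha_0$, then MMAOR is convergent for every pair in $\mathcal C(A,B)$, all common patterns, and all weighting matrices.*

*(ii) Assume that*

$$\alpha\max(a_{jj},g_{jj})<a_{jj}+g_{jj}\le2\alpha\min(a_{jj},g_{jj}),\qquad j=1,\dots,n, \tag{9}$$

*which for $\Omega=\Omega_*$ means $1\le\alpha<2$. Then the conclusion of (i) holds for this $\alpha$ if and only if $(Y_A(\alpha),Y_B(\alpha))$ is an M-pair.*

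*Proof.* For every representative $H=(A,G)_S$, we have

$$\alpha(M_k-H)=(D-\alpha D_H)+(\alpha C_H-\beta\,\Pi_k\circ L). \tag{10}$$

Taking $H=A$ and $H=G$ gives $\alpha Z_A\ge Y_A(\alpha)$ and $\alpha Z_B\ge Y_B(\alpha)$. Passing to another pair in $\mathcal C(A,B)$ does not decrease $Y_A(\alpha)$ or $Y_B(\alpha)$. Hence (i) follows from Theorem 2 when $\alpha=\alpha_0$, and then from (5) when $\alpha<\alpha_0$.

It remains to prove necessity in (ii). Suppose that $Y=(Y_A(\alpha),Y_B(\alpha))_S$ is not an M-matrix, and let $H=(A,G)_S$. By (9), the diagonal of $Y$ equals $D-\alpha D_H$ and is positive.

Take $\ell=1$, and let the $(i,j)$ entry of $\Pi_1$ be one exactly when

$$|\alpha C_H-\beta L|_{ij}>\alpha|C_H|_{ij}.$$

This can happen only for $i>j$. By (10), $\alpha[M_1-H]=Y$. Lemma 2 gives $\Sigma$ such that $\Sigma\circ(M_1-H)$ is singular. The MMAOR matrix of $(\Sigma\circ A,\Sigma\circ B)$ with pattern $\Pi_1$ is $\Sigma\circ M_1$. By Lemma 3, this iteration has a cycle of period two. ■

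Finally, we give a domain that depends on $\theta(A,B)$ alone. For $0\le\theta<1$ and $0\le\beta\le2$, define

$$r_*(\alpha,\beta,\theta)=\begin{cases}\dfrac{2(\alpha-1)+(2\alpha+\beta)\theta}{2-\beta\theta},&\alpha\ge1,\\[2ex]1-\alpha+\alpha\,\dfrac{(2+\beta)\theta}{2-\beta\theta},&0<\alpha<1.\end{cases}$$

**Theorem 6.** *Let $\Omega=\Omega_*$, $0\le\theta<1$, and $0\le\beta\le2$.*

*(i) Let $\theta(A,B)\le\theta$, and assume*

$$(1+\beta)\theta<1,\qquad 0<\alpha<\frac{2-\beta\theta}{1+\theta}. \tag{11}$$

*Then $r_*=r_*(\alpha,\beta,\theta)<1$, and MMAOR is convergent for all patterns, common or not, and all weighting matrices. For each $r\in(r_*,1)$, it is a contraction with constant $r$ in a weighted 1-norm.*

*(ii) Let $\theta>0$, $1\le\alpha<2$, and $\alpha-1<r<r_*(\alpha,\beta,\theta)$, with $r\le1$. There are a dimension $n$, a pair with $\theta(A,B)<\theta$, and a vector $q$ such that MMAOR with $\ell=1$ and full lower triangular patterns has iterates*

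$$x^{(m)}=x^*+(-r)^mv,\qquad f(x^*)=0,\quad v\ne0.$$

*Thus, for $1\le\alpha<2$, the rate in (i) cannot be lowered, and cycles of period two occur if $\alpha>(2-\beta\theta)/(1+\theta)$.*

*Proof.* For $\alpha\ge1$, a rearrangement shows that

$$r>r_*\iff 1+r-\alpha>\theta(\alpha+\mu),\qquad\text{where }\mu=\tfrac12(1+r)\beta, \tag{12}$$

and the same holds with both inequalities reversed. In particular, $r_*<1$ if and only if $\alpha(1+\theta)<2-\beta\theta$.

To prove (i), first let $\alpha\ge1$ and $r_*<r<1$. Since $\Omega=\Omega_*$, we have $A=(I-J_A)D_A$ and $G=(I-J_B)D_A$. With $Q_k=\Pi_k\circ J_A+\Pi_k'\circ J_B$,

$$M_k=\tfrac2\alpha\big(I-\tfrac\beta2Q_k\big)D_A,\qquad M_k-2A=\tfrac2\alpha\big((1-\alpha)I+\alpha J_A-\tfrac\beta2Q_k\big)D_A .$$

Let $\xi,\eta\in\mathbb R$ and $\pi,\pi'\in\{0,1\}$. Since $\beta\le2\alpha$ and $r\le1$,

$$\tfrac{r\beta}2|\pi\xi+\pi'\eta|+\big|(\alpha-\tfrac\beta2\pi)\xi-\tfrac\beta2\pi'\eta\big|\le\big(\alpha-\tfrac{(1-r)\beta}2\pi\big)|\xi|+\mu|\eta|\le\alpha|\xi|+\mu|\eta| .$$

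Applying this to each off-diagonal position gives

$$r[M_k]-|M_k-2A|\ge\tfrac2\alpha\big((1+r-\alpha)I-\alpha|J_A|-\mu|J_B|\big)D_A .$$

By symmetry,

$$r[M_k]-|M_k-2G|\ge\tfrac2\alpha\big((1+r-\alpha)I-\alpha|J_B|-\mu|J_A|\big)D_A .$$

By (12), there is $\theta'>\theta$ with $1+r-\alpha>\theta'(\alpha+\mu)$. Lemma 1 gives $u>0$ with $u^T|J_A|\le\theta'u^T$ and $u^T|J_B|\le\theta'u^T$. This vector shows that the two right-hand sides form an M-pair. Lemma 4 and Theorem 2(i) complete the case $\alpha\ge1$.

The first inequality in (11) makes $\alpha=1$ admissible. The case $\alpha<1$ then follows from (5) with $\alpha_0=1$.

We turn to (ii). Now $0<1+r-\alpha<\theta(\alpha+\mu)$. Suppose first that $\beta>0$. The largest term in the binomial expansion of $(\alpha+\mu)^d$ is at least $(\alpha+\mu)^d/(d+1)$. For large $d$, it is neither the first term nor the last. It therefore equals $\binom ds\alpha^s\mu^{s'}$ with $s+s'=d$ and $s,s'\ge1$.

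Let $n=2ss'+1$, and let $F\in\mathbb R^{n\times n}$ have ones on its first subdiagonal and zeros elsewhere. Set

$$K=\mu F^s+\alpha(F^T)^{s'} .$$

Start from the index $j=ss'+1$. Every arrangement of $s'$ steps of size $+s$ and $s$ steps of size $-s'$ stays in $\{1,\dots,n\}$ and returns to $j$. Hence

$$\rho(K)^d\ge(K^d)_{jj}\ge\binom ds\alpha^s\mu^{s'}\ge\frac{(\alpha+\mu)^d}{d+1}.$$

For large $d$, we thus have $\tau:=(1+r-\alpha)/\rho(K)<\theta$. Take

$$A=I-\tau F^s,\qquad B=I+\tau(F^T)^{s'} .$$

The column sums of $|J_A|$ and $|J_B|$ are at most $\tau$, so $\theta(A,B)\le\tau$. Here $\Omega_*=I$ and $\alpha M_1=2I-\beta\tau F^s$. Therefore

$$(1+r)M_1-2B=\tfrac2\alpha\big((1+r-\alpha)I-\tau K\big),$$

which is singular. Lemma 3, with $S=\emptyset$ and $\lambda=-r$, gives the stated iterates.

If $\beta=0$, take $A=B=\begin{pmatrix}1&\tau\\ \tau&1\end{pmatrix}$ with $\tau=(1+r-\alpha)/\alpha<\theta$. Then $\theta(A,B)=\tau$, and $(1+r)M_1-2B$ is again singular.

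Finally, if $\alpha>(2-\beta\theta)/(1+\theta)$, then $r_*>1$, and we may take $r=1$. ■

**Remark 4.** With $\Omega=\Omega_*$, the MMGS iteration is convergent whenever $\theta(A,B)<1/2$, and no larger constant works in all dimensions. In contrast, MMSOR with a sufficiently small $\alpha$ is convergent for any given pair with $\theta(A,B)<1$, and so is MMJ. This MMJ iteration is a projected Jacobi method, whose convergence under column diagonal dominance is due to Reference 9. We do not claim that special case as new.

## 4 | EXAMPLES

The examples below are worked out exactly. Since the algorithm is unchanged, we refer to Reference 6 for its parallel performance. As above, $F$ denotes the lower shift matrix.

### 4.1 | Problems beyond the usual estimate

**Example 1.** For $1/\sqrt2\le c<1$, consider the M-matrices

$$A=\begin{pmatrix}1&0&-c\\0&1&0\\-c&-c&1\end{pmatrix},\qquad B=\begin{pmatrix}1&0&0\\0&1&-c\\-c&-c&1\end{pmatrix}.$$

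Here $\theta(A,B)=c$ and $\rho(J)=\sqrt2\,c\ge1$. By Theorem 4, no $\Omega$ and no multisplitting with H-matrices $M_k$ give $\rho(T)<1$.

Take $\Omega=I$ and $0\le\beta\le\alpha$. The strictly lower triangular parts of $A$ and $B$ agree, and $|\alpha-2\beta|\le\alpha$. Hence

$$Y_A(\alpha)=\min(\alpha,2-\alpha)I-\alpha|J_A|,\qquad Y_B(\alpha)=\min(\alpha,2-\alpha)I-\alpha|J_B| .$$

By Theorem 5, MMAOR with common patterns is convergent for $0<\alpha<2/(1+c)$ and $0\le\beta\le\alpha$. This includes MMGS with arbitrary overlapping weights.

**Example 2.** Let $n\ge3$, $A=\operatorname{tridiag}(-1,2,-1)$, and $B=I-F$. These are a diffusion matrix and an upwind convection matrix. We have

$$J=F+\tfrac12F^T,\qquad \rho(J)=\sqrt2\cos\frac{\pi}{n+1}\ge1,$$

so the usual estimate again fails for every $\Omega$ and every multisplitting.

The vector with entries $u_j=(n+1)^2-j^2$ satisfies $(u^TA)_j\ge2$ and $(u^TB)_j=2j+1$. Thus $\theta=\theta(A,B)<1$. With $\Omega=2I$, MMAOR is convergent for all $0\le\beta\le2$ and $\alpha$ satisfying (11).

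### 4.2 | A test problem from the literature

**Example 3.** Let $K=F+F^T$ have order $h\ge2$, and set $c_h=\cos\frac\pi{h+1}$. The second test problem of Reference 6 has

$$A=4I-I\otimes K-K\otimes I,\qquad B=8I-I\otimes K .$$

For $\Omega=\omega I$, condition (2) requires $1/2\le\omega\le1$. In Theorem 3, we have $\Delta=\min(4,8\omega)I$ and $\rho(W)=2c_h(1+\max(1,\omega))$. All H-compatible multisplittings are therefore convergent on $\mathcal C(A,B)$ exactly when

$$\frac{c_h}2<\omega<\frac2{c_h}-1 .$$

For MMJ, the column criterion gives more. Here $Y_A(1)=\Delta-I\otimes K-K\otimes I$ and $Y_B(1)=\Delta-\omega\,I\otimes K$. If $y>0$ is the Perron vector of $K$, then $y\otimes y$ is a left eigenvector of both matrices. The two eigenvalues are $\min(4,8\omega)-4c_h$ and $\min(4,8\omega)-2\omega c_h$. By Theorem 5, MMJ is convergent for

$$\frac{c_h}2<\omega<\frac2{c_h}.$$

This interval contains $[1/2,2]$ on every grid.

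## 5 | CONCLUSIONS

We have analyzed the MM iteration for HLCPs with positive diagonals through the column representatives of its error matrices. The resulting criterion contains the convergence theorems of Reference 6 and dispenses with their sign and domination assumptions. It can be met by a suitable parameter matrix and multisplitting whenever all column representatives of $(A,B)$ are $H_+$-matrices. Beyond that class, unique solvability itself fails somewhere in $\mathcal C(A,B)$.

For convergence on the whole family $\mathcal C(A,B)$, we have obtained exact conditions for H-compatible multisplittings and, under (9), for MMAOR with common patterns. For $\Omega=\Omega_*$, $1\le\alpha<2$, and $0\le\beta\le2$, we have also found the worst-case convergence threshold and rate in terms of $\theta(A,B)$.

Outside these parameter ranges, our MMAOR conditions are only shown to be sufficient. In particular, we have not determined the exact domain under underrelaxation. An individual problem may also converge when the condition for its family fails.

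## REFERENCES

1. Bai Z-Z. Modulus-based matrix splitting iteration methods for linear complementarity problems. Numer Linear Algebra Appl. 2010;17:917–933.
2. Bai Z-Z, Zhang L-L. Modulus-based synchronous multisplitting iteration methods for linear complementarity problems. Numer Linear Algebra Appl. 2013;20:425–439.
3. Cvetković L, Kostić V. A note on the convergence of the MSMAOR method for linear complementarity problems. Numer Linear Algebra Appl. 2014;21:534–539.
4. Mezzadri F, Galligani E. Modulus-based matrix splitting methods for horizontal linear complementarity problems. Numer Algorithms. 2020;83(1):201–219.
5. Zheng H, Vong S. On convergence of the modulus-based matrix splitting iteration method for horizontal linear complementarity problems of $H_+$-matrices. Appl Math Comput. 2020;369:124890.
6. Mezzadri F. Modulus-based synchronous multisplitting methods for solving horizontal linear complementarity problems on parallel computers. Numer Linear Algebra Appl. 2020;e2319.
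7. Zhang Y, Zheng H, Vong S, Lu X. A two-step parallel iteration method for large sparse horizontal linear complementarity problems. Appl Math Comput. 2023;438:127609.
8. Sznajder R, Gowda MS. Generalizations of $P_0$- and $P$-properties; extended vertical and horizontal linear complementarity problems. Linear Algebra Appl. 1995;223/224:695–715.
9. Mezzadri F, Galligani E. Splitting methods for a class of horizontal linear complementarity problems. J Optim Theory Appl. 2019;180:500–517.
10. Mezzadri F, Galligani E. On the convergence of modulus-based matrix splitting methods for horizontal linear complementarity problems in hydrodynamic lubrication. Math Comput Simul. 2020;176:226–242.
11. Mezzadri F, Galligani E. A generalization of irreducibility and diagonal dominance with applications to horizontal and vertical linear complementarity problems. Linear Algebra Appl. 2021;621:214–234.
12. Li C-X, Wu S-L. Max-min iterative methods and global error bounds for the extended horizontal linear complementarity problem. arXiv:2509.14491.
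13. Berman A, Plemmons RJ. Nonnegative matrices in the mathematical sciences. Philadelphia, PA: SIAM, 1994.
14. Frommer A, Mayer G. Convergence of relaxed parallel multisplitting methods. Linear Algebra Appl. 1989;119:141–152.
15. Blondel VD, Nesterov Y. Polynomial-time computation of the joint spectral radius for some sets of nonnegative matrices. SIAM J Matrix Anal Appl. 2009;31(3):865–876.
16. Knorn F, Mason O, Shorten R. On linear co-positive Lyapunov functions for sets of linear positive systems. Automatica. 2009;45(8):1943–1947.
17. Varga RS. On recurring theorems on diagonal dominance. Linear Algebra Appl. 1976;13:1–9.
18. Hadjidimos A. Accelerated overrelaxation method. Math Comp. 1978;32:149–157.
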